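# Faithful in Few Dimensions: A Nearly Optimal Feature Dimension for Every Taxonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A prototype classifier is faithful to a taxonomy when the squared distances between its prototypes equal the distances between classes in a weighted tree. Exact faithfulness on $K$ classes is known to require $K-1$ feature dimensions, whatever the tree. We ask what a *given* taxonomy requires when a relative error $\varepsilon$ is allowed. We define a packing number $\omega$ of the taxonomy and prove that the least dimension lies between constant multiples of $\omega\,(1+\log\lambda/\log(1/\varepsilon))$ and $\omega\,(\log\lambda+\log^*(1/\varepsilon))$, where $\log\lambda$ is comparable to the doubling dimension. This determines the least dimension of every weighted tree within a factor $O(\log(1/\varepsilon))$, and within $O(\log^*(1/\varepsilon))$ when the doubling dimension is bounded. We also show that $O(\varepsilon^{-2})$ dimensions suffice for every taxonomy with polynomially many classes in $1/\varepsilon$. That bound is optimal, and it removes the logarithm from the sharp Johnson–Lindenstrauss bound.

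## 1 Introduction

A *taxonomy* $\mathcal T$ is a finite tree with positive edge weights whose $K\ge2$ leaves are the classes of a prediction problem. We write $d_{\mathcal T}$ for its path metric. A *prototype rule* has a prototype $m_u\in\mathbb R^d$ for each class $u$ and predicts the class with the nearest prototype in a Mahalanobis norm $\|\cdot\|_A$. Anonymous (2026) call the rule *$\mathcal T$-faithful* if $\|m_u-m_v\|_A^2=d_{\mathcal T}(u,v)$ for all classes. Their Theorem 3 shows that given prototypes extend to such a rule exactly when they are affinely independent. The least dimension is therefore $K-1$, a cost they list as a limitation.

Prior works lower the dimension by tolerating a relative error $\varepsilon$. The lemma of Johnson & Lindenstrauss (1984), in the sharp form of Jain (2026), gives
$$d=O\big(\min\{K,\ \varepsilon^{-2}\log(2+\varepsilon^2K)\}\big).\tag{1}$$
This is optimal for general point sets (Larsen & Nelson, 2017; Alon & Klartag, 2017). For ultrametric taxonomies, the snowflake embeddings of Gottlieb & Krauthgamer (2011) and Bartal et al. (2011) replace the dependence on $K$ by one on the doubling dimension. Kahane (1981) obtains $O(1/\varepsilon)$ for a line, and Alon (2009) gives a lower bound for stars. Trees have also been embedded with constant distortion (Gupta et al., 2003), into $\ell_1$ (Lee et al., 2011), and so as to preserve only ancestry (Gokhale et al., 2026). These results concern worst cases or particular trees, and leave open the dimension that an arbitrary given taxonomy needs.

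Our contributions are threefold. **First,** we introduce a packing number that bounds this dimension from below (§2). **Second,** we construct prototypes that nearly attain the bound for every tree, every choice of weights and every small $\varepsilon$ (§3). **Third,** we determine the worst case over all taxonomies up to a constant factor when $K$ is polynomial in $1/\varepsilon$, improving equation 1 (§4).

## 2 Geometric Characterization of the Least Dimension

### 2.1 Motivation & Design Goal

**Definition 1.** A prototype rule is *$\varepsilon$-faithful* for $\mathcal T$ if, for all classes $u,v$,
$$\big|\,\|m_u-m_v\|_A^2-d_{\mathcal T}(u,v)\big|\le\varepsilon\,d_{\mathcal T}(u,v).$$
The least feature dimension of such a rule is $\dim_\varepsilon(\mathcal T)$.

Replacing $m_u$ by $A^{1/2}m_u$ lets us take $A=I$. Any prototypes then give a linear classifier head, with weights $m_u$ and biases $-\|m_u\|^2/2$.

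Since $\dim_0(\mathcal T)=K-1$ always, the exact theory cannot tell taxonomies apart. Our goal is to read $\dim_\varepsilon(\mathcal T)$ off the tree, up to a factor that does not grow with its size, depth or range of weights.

### 2.2 Developing the Characterization

In a faithful rule, edge-disjoint paths have orthogonal prototype differences. In an $\varepsilon$-faithful rule, they remain nearly orthogonal if the paths are long enough compared with the distance between them. The next definition counts how many classes can be constrained in this way.

**Definition 2.** For a set $S$ of at least two classes, let $\rho_S(u)$ be the distance from $u\in S$ to the nearest other member of $S$. The set is *$\varepsilon$-spread* if
$$\rho_S(u)\,\rho_S(v)\ \ge\ \varepsilon^2\,|S|\;d_{\mathcal T}(u,v)^2\qquad\text{for all }u,v\in S.$$
We write $\omega=\omega_\varepsilon(\mathcal T)$ for the largest size of an $\varepsilon$-spread set.

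Let $\lambda\ge2$ be the largest size of a set of classes whose nonzero pairwise distances are within a factor 4 of one another. Up to constants, $\log\lambda$ is the doubling dimension. Logarithms are natural, and $\log^*$ is the iterated logarithm.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every taxonomy $\mathcal T$ and every $0<\varepsilon\le1/20$,*

*(i)* $\displaystyle \dim_\varepsilon(\mathcal T)\ \ge\ \omega\cdot\max\Big\{\frac1{10},\ \frac{c\log\lambda}{\log(1/\varepsilon)}\Big\}$;

*(ii)* $\displaystyle \dim_\varepsilon(\mathcal T)\ \le\ C\,\omega\,\big(\log\lambda+\log^*(1/\varepsilon)\big)$.

The proof is in §B and §C. The two bounds differ by a factor
$$O\big(\min\{\log\lambda,\ \log(1/\varepsilon)\}+\log^*(1/\varepsilon)\big).$$
We always have $2\le\omega\le\min\{K,\varepsilon^{-2}\}$. For small enough $\varepsilon$ we have $\omega=K$, which recovers the order of the exact dimension.

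**Examples.** A star with equal weights has $\omega=\min\{K,\lfloor\varepsilon^{-2}\rfloor\}$. Next take $n_1$ groups of $n_2$ classes, with distance $\delta<1$ inside groups and $1$ between them. Then
$$\omega\asymp\min\{n_1+n_2,\varepsilon^{-2}\}+\min\{n_1n_2,\delta^2\varepsilon^{-2}\}.$$
Indeed, a spread set with two members in each of two groups has size at most $\delta^2\varepsilon^{-2}$, and any other has size at most $n_1+n_2$. Conversely, all sets of size at most $\delta^2\varepsilon^{-2}$ are spread, as are equilateral sets of size at most $\varepsilon^{-2}$.

For $n_1=n_2=\sqrt K$, $\delta=K^{-1/4}$ and $\varepsilon=K^{-1/2}$, the least dimension thus lies between orders $\sqrt K$ and $\sqrt K\log K$. Equation 1 gives only $O(K)$.

## 3 Proposed Construction

Map each class to the indicator function of its root path. This gives exactly faithful prototypes in $L_2(\mathcal T)$, which we compress by a linear map adapted to the tree.

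**Decomposing by scale.** We split the prototypes into orthogonal blocks, each with a location and a scale. The splitting uses harmonic interpolation between nested finite sets, as in Lévy's construction of Brownian motion and the gamblets of Owhadi (2017). Each prototype meets at most one block per scale.

**Placing the blocks.** We embed the blocks isometrically in $\mathbb R^d$, from coarse to fine. Each block is made exactly orthogonal to approximations of the surrounding prototypes, with coarser approximations for more distant classes. The main estimate, Lemma 7, bounds the number of these linear constraints in terms of $\omega$.

The remaining inner products are made small using Šidák's inequality, in the manner of Gluskin (1989) and Alon & Klartag (2017). When $\omega$ has order $\varepsilon^{-2}$, we use the Lovász local lemma instead, a familiar tool for such embeddings (Gupta et al., 2003; Lee et al., 2011).

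## 4 A Worst-Case Perspective

Graphs of polynomials over a finite field have small pairwise intersections (Nisan & Wigderson, 1994). They yield nearly orthogonal vectors (DeVore, 2007), and so beat equation 1 for stars of polynomial size. The same gain holds for all trees.

**Theorem 4.** *Let $0<\varepsilon\le1/20$ and let $k\ge1$ be an integer. Every taxonomy with $K\le\varepsilon^{-k}$ classes satisfies $\dim_\varepsilon(\mathcal T)\le Ck^3\varepsilon^{-2}$, where $C$ is universal.*

The proof is in §D. Apply Theorem 3(i) to the star for a matching lower bound. For fixed $k$ and $K\le\varepsilon^{-k}$, the maximum of $\dim_\varepsilon$ over $K$-class taxonomies is then $\Theta(\min\{K,\varepsilon^{-2}\})$. At $\varepsilon=K^{-1/3}$, for example, every taxonomy fits in $O(K^{2/3})$ dimensions, whereas general point sets need $\Theta(K^{2/3}\log K)$.

## 5 Discussion and Conclusions

Once a small relative error is allowed, the packing number $\omega$ replaces the number of classes as the measure of how many feature dimensions a taxonomy needs.

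**Limitations.** Theorem 3 is not tight up to a constant. To our knowledge, its gap of $\log(1/\varepsilon)$ is open even for large stars. Our constants are large and unoptimized. The results establish that suitable classifier heads exist, and make no claim about training an encoder for them.

**Future work.** We do not know whether the $\log^*$ term is necessary, or whether $\log\lambda$ can be removed from Theorem 3(ii) when $\lambda$ is polynomial in $1/\varepsilon$.

## A Conventions & Notation

We regard edges as intervals, write $|uv|=d_{\mathcal T}(u,v)$, and let $X$ be the set of classes. Root the tree at a non-leaf point and rescale so that every class is at distance less than $1/2$ from it. Above this point attach an edge of length 2, whose far end $o$ becomes the root and is not a class. Let $\chi_t\in L_2(\mathcal T)$ be the indicator of the path $[o,t]$, so that $\|\chi_u-\chi_v\|^2=|uv|$.

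Constants in $\lesssim$ and $O(\cdot)$ are universal. Put $r_j=2^{-j}$ and $\Lambda=\lambda^{C_0}$, with $C_0$ a sufficiently large universal constant. A set is *$r$-separated* if its distinct points are at distance at least $r$.

A set of classes of diameter at most $D$ has a maximal $D/4$-separated subset of size at most $\lambda$. Iterating gives the *covering bound*: the set splits into at most $\lambda^k$ parts of diameter at most $2^{-k}D$.

We use the following standard results.

* **Rank bound** (Alon, 2009). Suppose a real $n\times n$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\delta\in[n^{-1/2},1/2)$. Then its rank is $\gtrsim\log n/(\delta^2\log(1/\delta))$.
* **Šidák's inequality** (Šidák, 1967). Centered jointly Gaussian variables satisfy $\Pr(\text{all }|g_i|\le t_i)\ge\prod_i\Pr(|g_i|\le t_i)$.
* **Gaussian matrices.** Let $G$ be $n\times m$ with independent $N(0,1/n)$ entries. If $m\le n$, its singular values lie in $1\pm(\sqrt{m/n}+\delta)$ except with probability $2e^{-n\delta^2/2}$ (Davidson & Szarek, 2001). For any $m$ and $\|a\|,\|a'\|\le2$, Bernstein's inequality gives $\Pr(|\langle Ga,Ga'\rangle-\langle a,a'\rangle|>\delta)\le2e^{-cn\min(\delta,\delta^2)}$.
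* **Local lemma** (Alon & Spencer, 2016, Lemma 5.1.1, with weights twice the probabilities). Consider finitely many events determined by independent variables. Suppose that, for each event, the events sharing a variable with it, itself included, have total probability at most $1/4$. Then with positive probability none occurs.

## B Proof of Theorem 3(i)

Suppose $S\subseteq X$ satisfies $|uv|\le\kappa\sqrt{\rho_S(u)\rho_S(v)}$ for all $u,v\in S$. Choose $n=\lfloor|S|/2\rfloor$ disjoint pairs $(u_i,v_i)$ in $S$ of least total length, and put $l_i=|u_iv_i|$. Their paths are edge-disjoint: if two shared an edge, pairing the endpoints on each side of it would lower the total.

Take $\varepsilon$-faithful prototypes and set $f_i=m_{u_i}-m_{v_i}$. For $i\ne j$,
$$2\langle f_i,f_j\rangle=\|m_{u_i}-m_{v_j}\|^2+\|m_{v_i}-m_{u_j}\|^2-\|m_{u_i}-m_{u_j}\|^2-\|m_{v_i}-m_{v_j}\|^2.$$
With taxonomic distances in place of the four squares, the right side equals $2\langle\chi_{u_i}-\chi_{v_i},\chi_{u_j}-\chi_{v_j}\rangle=0$. Each of these distances is at most $\kappa\sqrt{l_il_j}$, and $\|f_i\|^2\ge(1-\varepsilon)l_i$. So the Gram matrix $G$ of the unit vectors $f_i/\|f_i\|$ has off-diagonal entries of absolute value at most $2\kappa\varepsilon/(1-\varepsilon)$.

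For a largest spread set, $\kappa=1/(\varepsilon\sqrt\omega)$ and $\omega/3\le n\le\omega/2$. The trace argument of Welch (1974) gives
$$d\ge\operatorname{rank}G\ge\frac{(\operatorname{tr}G)^2}{\operatorname{tr}G^2}\ge\frac{n}{1+2/(1-\varepsilon)^2}\ge\frac\omega{10}.$$
This proves part (i) if $\lambda\le\varepsilon^{-2}$. Otherwise take the set defining $\lambda$, for which $\kappa=4$. The rank bound with $\delta=9\varepsilon$ gives $d\gtrsim\varepsilon^{-2}\log\lambda/\log(1/\varepsilon)$, and $\varepsilon^{-2}\ge\omega$. ∎

## C Proof of Theorem 3(ii)

Define
$$\mu=\frac1{3200\,\varepsilon\sqrt{\omega+1}}.$$
In §C.1 we decompose the exact prototypes by scale. We treat $\mu\ge400$ in §C.2–C.4 and $\mu<400$ in §C.5.

### C.1 Lemmas

Fix $N$ with $32r_N\le\varepsilon\min_{x\ne y}|xy|$, the minimum being over classes. Choose nested maximal $r_j$-separated sets of classes $X_0\subseteq\dots\subseteq X_N=X$. The set $X_0$ is a single class.

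**Lemma 5.** *For each $j$ and each $u\in X_j$, one can choose an ancestor of $u$ at distance in $[2r_j,3r_j]$, called a* pin *of level $j$ with* owner *$u$, as follows. The level-0 pin is $o$, and each level-$j$ pin is at distance at least $\lambda^{-10}r_j$ from all other pins of level at most $j$.*

*Proof.* Place the pins one at a time in order of level. When placing the pin for $(u,j)$, only earlier pins within $4r_j$ of $u$ matter. By separation, at most one of them has a level $i$ with $\lambda^{-10}r_i>8r_j$.

The others occupy at most $4+10\log_2\lambda$ levels. At level $i$ their owners are within $7r_i$ of $u$, so the covering bound allows at most $\lambda^4$ of them. Each pin excludes length at most $2\lambda^{-10}r_j$ from a segment of length $r_j$. Since $2(1+\lambda^4(4+10\log_2\lambda))<\lambda^{10}$ for $\lambda\ge2$, a position remains. ∎

Let $Z_j$ be the set of pins of level at most $j$. For a point $t\ne o$, let $\operatorname{top}_j(t)$ be its nearest strict ancestor in $Z_j$.

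Every class $y$ is at distance less than $r_j$ from some $u\in X_j$. The level-$j$ pin of $u$ is then an ancestor of $y$ at distance in $(r_j,4r_j)$. Applying this at level $j-2$ to the owner of a level-$j$ pin, or using $o$ when $j=1$, we obtain
$$|y\operatorname{top}_j(y)|\le4r_j\quad(y\in X),\qquad |p\operatorname{top}_{j-1}(p)|\le16r_j\quad(p\text{ a pin of level }j\ge1).\tag{2}$$

A *$j$-cell* is the set of all points with a given value of $\operatorname{top}_j$. For $j\ge1$, a *block* $B$ of level $j$ is the set of all level-$j$ pins in one $(j-1)$-cell, if nonempty. Write $z_B$ for their common $\operatorname{top}_{j-1}$.

Let $P_j$ be the orthogonal projection onto $V_j=\operatorname{span}\{\chi_q:q\in Z_j\}$, with $P_j=0$ for $j\le0$. For a pin $p$ of level $j\ge1$, put $\psi_p=(I-P_{j-1})\chi_p$. Let $H_B=\operatorname{span}\{\psi_p:p\in B\}$.

**Lemma 6.** *For $1\le j\le N$, the following hold, with sums taken over level-$j$ pins.*

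*(i) $V_j\ominus V_{j-1}$ is the orthogonal sum of the spaces $H_B$ of level $j$. Moreover $\dim H_B=|B|\le\Lambda$ and $\|\psi_p\|\le4\sqrt{r_j}$.*

*(ii) For each class $x$ we have $(P_j-P_{j-1})\chi_x=\sum_ph_p(x)\psi_p$, with $h_p(x)\ge0$ and $\sum_ph_p(x)\le1$. If $p\in B$ and $h_p(x)\ne0$, then $z_B=\operatorname{top}_{j-1}(x)$. In that case $|xz_B|\le8r_j$ and $|xp|\le24r_j$.*

*(iii) For classes $x,y$,*
$$\beta_j(x,y):=\sqrt{r_j}\sum_p|h_p(x)-h_p(y)|\le\min\{2\sqrt{r_j},\ \Lambda|xy|/\sqrt{r_j}\}.$$

*Proof.* (i) The indicators of the paths $[\operatorname{top}_j(q),q]$, for $q\in Z_j\setminus\{o\}$, span $V_j$. Each is supported in one $j$-cell. Hence $P_j$ preserves the space of functions supported in any union of $j$-cells, and in particular in a $(j-1)$-cell.

Since $\psi_p=(I-P_{j-1})\mathbf 1_{[z_B,p]}$, it is supported in the $(j-1)$-cell of $p$, and equation 2 bounds its norm. The $\chi_q$ with $q\ne o$ are linearly independent, so the $\psi_p$ are too. The owners of $B$ lie within $19r_j$ of $z_B$, giving $|B|\le\lambda^6$.

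(ii) Let $(\phi_q)$ be the basis of $V_j$ dual to $(\chi_q)_{q\in Z_j\setminus\{o\}}$, and put $h_p(t)=\langle\phi_p,\chi_t\rangle$. Applying $I-P_{j-1}$ to $P_j\chi_x=\sum_q\langle\phi_q,\chi_x\rangle\chi_q$ gives the expansion.

The piecewise linear function $h_p$ equals 1 at $p$ and 0 on the rest of $Z_j$. It is harmonic off $Z_j$, meaning that its outgoing slopes sum to zero, because each $t\mapsto\langle\chi_q,\chi_t\rangle$ is harmonic off $\{o,q\}$. The maximum principle gives $h_p\ge0$ and $\sum_ph_p\le1$.

The function $(P_j-P_{j-1})\chi_x$ is supported in the $(j-1)$-cell of $x$. Coefficients from other cells therefore vanish, and equation 2 gives the distance bounds.

(iii) By (ii) and $|B|\le\lambda^6$, it suffices to show that $h_p$ is $\lambda^{O(1)}/r_j$-Lipschitz. Call $q\in Z_j\setminus\{p\}$ a neighbor if the interior of $[p,q]$ avoids $Z_j$. Beyond the neighbors, $h_p$ vanishes.

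The function $h_p$ never increases as we move away from $p$. Otherwise harmonicity would continue the positive slope to a neighbor, where $h_p=0$. So at each branch point the rate of descent splits into nonnegative parts. The rate on arrival at a neighbor $q$ is then at most $1/|pq|$, and every rate is at most $\sum_q1/|pq|$, summed over neighbors.

A neighbor of level $i$ satisfies $\lambda^{-10}r_j\le|pq|\le32r_i$. The upper bound follows from equation 2, applied to the two vertical parts of $[p,q]$. Consider neighbors with $D\le|pq|<2D$. At most one has $\lambda^{-10}r_i>4D$. The others have $D/32\le r_i\le4\lambda^{10}D$, so they occupy $O(\log\lambda)$ levels with $\lambda^{O(1)}$ pins each. Summing over dyadic $D\ge\lambda^{-10}r_j$ gives $\sum_q1/|pq|\le\lambda^{O(1)}/r_j$. ∎

Our prototypes will be $m_x=\Pi P_N\chi_x$ for a linear map $\Pi:V_N\to\mathbb R^d$. For distinct classes $x,y$, write $R=|xy|$ and $\tau=P_N(\chi_x-\chi_y)$, and define $j_0$ by $r_{j_0+1}<R\le r_{j_0}$. Equation 2 gives $0\le R-\|\tau\|^2\le16r_N\le\varepsilon R/2$. It therefore suffices to arrange
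$$\big|\,\|\Pi\tau\|^2-\|\tau\|^2\big|\le\varepsilon R/2.\tag{3}$$

### C.2 Counting the Orthogonality Constraints

Assume $\mu\ge400$. For every set $S$ of classes,
$$\sqrt{\rho_S(u)\rho_S(v)}\ge\frac{|uv|}{3200\mu}\ \text{ for all }u,v\in S\quad\Longrightarrow\quad|S|\le\omega,\tag{4}$$
since any subset of size $\omega+1$ would be spread. In particular, an $r_i$-separated set of classes of diameter at most $\mu r_i$ has at most $\omega$ members. Applying the covering bound to owners, we find for each integer $k\ge0$ that
$$\text{at most }\omega\lambda^k\text{ pins of level }i\text{ lie within }2^k\mu r_i/4\text{ of any point.}\tag{5}$$

Order the blocks by increasing level, breaking ties arbitrarily. Fix a block $B$ of level $j$ and write $z=z_B$. Define
$$F(\sigma)=\sigma\min\Big\{\frac{\sigma}{(1+\frac14\log\sigma)^4},\ \frac\mu{400}\Big\},\qquad \sigma(t)=1+\frac{|zt|}{\mu r_j},\qquad w(t)=r_jF(\sigma(t)).$$
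On $[1,\infty)$, the first expression in the minimum is nondecreasing, and its ratio to $\sigma$ is nonincreasing. Thus $F$ is increasing, $\sigma\le F(\sigma)\le\sigma^2$, and $F'\le\mu/200$. So $w$ is $1/200$-Lipschitz.

The value $w(y)$ is the scale at which we approximate the class $y$ when placing $B$. Define the integer $\ell(y)$ by $w(y)<r_{\ell(y)}\le2w(y)$. Then $\ell(y)\le j-1$, with equality if $|zy|\le\mu r_j/4$.

Put $L=\lceil3\log_2(\Lambda^2\mu)\rceil$, and let $U_B$ be the span of two families:

* **(a)** $\psi_q$, for pins $q$ in earlier blocks of level $j$ with $|zq|\le\mu r_j/4$;
* **(b)** $(I-P_{j-L})P_{\ell(y)}\chi_y$, for classes $y$ with $|zy|\le2^{L+1}r_j$.

All these vectors lie in the sum of the spaces of earlier blocks.

**Lemma 7.** $\dim U_B\lesssim\omega\,(\log\lambda+\log^*(1/\varepsilon))$.

*Proof.* Family (a) has at most $\omega$ members by equation 5. To treat (b), let $s(v)$ be the largest $r_i$ with $v\in X_i$. Distinct classes satisfy $|vv'|\ge\min\{s(v),s(v')\}$. Set
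$$Y=\{v\in X:\ |zv|\le2^{L+5}r_j,\ \ s(v)\ge w(v)/2\}.$$

*Step 1: family (b) has rank $O(|Y|)$.* Take $y$ as in (b), with $\ell=\ell(y)\ge1$; the vector is zero otherwise. Since $P_\ell$ acts cell by cell, $P_\ell\chi_y$ is a combination of vectors $\chi_q$, where $q\in Z_\ell$ either equals $\operatorname{top}_\ell(y)$ or lies in the $\ell$-cell of $y$. Pins of level at most $\max\{0,j-L\}$ contribute nothing to (b), so it suffices to count the others.

Let $q$ be such a pin, with level $i\le\ell$ and owner $u$, and fix one $y$ from which it arises. Equation 2 gives $|uy|\le23r_i$. If $i\le\ell-2$, we also have $|uy|\ge r_i$. Indeed, when $q=\operatorname{top}_\ell(y)$ we have $|uy|\ge2r_i-4r_\ell$. When $q$ lies in the cell, $y$ is not below $q$, so $|uy|\ge|uq|\ge2r_i$.

Choose $u'\in X_i$ with $|u'y|<r_i$. Since $w(y)<r_i$, the Lipschitz bound gives $w(u),w(u')\le2r_i$. As $r_i\le2^Lr_j$, both $u$ and $u'$ lie in $Y$. We charge $q$ to one of them.

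* If $i\ge\ell-1$, then $r_i\le4w(y)$, so $r_i/8\le w(u)\le2r_i$. Charge $u$.
* Otherwise, if $s(u)\le48r_i$, charge $u$. Here $s(u)\ge r_i$ as well.
* In the remaining case, $u'\ne u$ and $|uu'|<24r_i<s(u)$, so $r_i\le s(u')<24r_i$. Charge $u'$. The pair $(u',i)$ determines $u$, because classes with $s>48r_i$ are more than $48r_i$ apart.

In each case, the charged class determines $i$ up to $O(1)$ choices, and then determines $q$. This proves the claim.

*Step 2: bounding $|Y|$.* For $v\in Y$ we have $\rho_Y(v)\ge w(v)/4$. Indeed, a closer $v'\in Y$ would have $w(v')\ge w(v)/2$, forcing $|vv'|\ge\min\{s(v),s(v')\}\ge w(v)/4$.

Put $\sigma_0=1$ and $\sigma_{n+1}=\min\{\mu\sigma_n,\exp(4\sigma_n^{1/4})\}$. On $[\sigma_n,\sigma_{n+1}]$ we have $(1+\frac14\log\sigma)^4\le16\sigma_n$ and $\mu\ge\sigma/\sigma_n$. Hence $F(\sigma)\ge\sigma^2/(400\sigma_n)$ there. If $v,v'\in Y$ have $\sigma$-values in this interval, then
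$$\sqrt{\rho_Y(v)\rho_Y(v')}\ge\frac{r_j\,\sigma(v)\sigma(v')}{1600\,\sigma_n}\ge\frac{r_j\max\{\sigma(v),\sigma(v')\}}{1600}\ge\frac{|vv'|}{3200\mu}.$$
By equation 4, each interval accounts for at most $\omega$ members of $Y$.

It remains to count the steps before $\sigma_n$ exceeds $2^{L+5}$. Multiplication by $\mu$ occurs $O(L/\log\mu)=O(\log\lambda)$ times. Every other step exponentiates $\sigma_n^{1/4}$, which can happen $O(\log^*2^{L+5})=O(\log\lambda+\log^*\mu)$ times. Finally, $\mu\le1/\varepsilon$. ∎

### C.3 Placing the Blocks

**Lemma 8.** *Let $m\le\min\{n,\Lambda\}$, and let $v_1,\dots,v_m$ lie in the unit ball of $\mathbb R^m$. Let $\Gamma_1,\Gamma_2,\dots$ be finitely many subsets of the unit ball of $\mathbb R^n$, with $|\Gamma_g|\le n\Lambda^g$. Then some linear isometry $Q:\mathbb R^m\to\mathbb R^n$ satisfies*
$$|\langle Qv_a,\zeta\rangle|\lesssim\sqrt{g\log\Lambda/n}\qquad\text{for all }a,\ g\text{ and }\zeta\in\Gamma_g.$$

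*Proof.* Add the standard basis to the $v_a$, and put $t_g=\sqrt{40g\log\Lambda/n}$. Let $G$ be either a uniformly random isometry or a matrix of independent $N(0,1/n)$ entries. In both cases $\Pr(|\langle Gv_a,\zeta\rangle|>t_g)\le2\Lambda^{-20g}$. These probabilities sum to at most $n\Lambda^{-15}$. If $n\le\Lambda^{14}$, a random isometry therefore works with positive probability.

Otherwise use the Gaussian matrix. By Šidák's inequality, all the constraints hold with probability at least $\exp(-n\Lambda^{-14})$. A singular value leaves $1\pm2\Lambda^{-3}$ with probability at most $2\exp(-n\Lambda^{-6}/2)$, which is smaller. So some $G$ meets all the constraints and has $\|(G^\top G)^{-1/2}-I\|\le3\Lambda^{-3}\le m^{-1/2}$. The isometry $Q=G(G^\top G)^{-1/2}$ then satisfies
$$|\langle Qv_a,\zeta\rangle|\le|\langle Gv_a,\zeta\rangle|+m^{-1/2}\|G^\top\zeta\|\le2t_g,$$
where the last step uses the constraints for the standard basis. ∎

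Let $d=\lceil C_1\omega(\log\lambda+\log^*(1/\varepsilon))\rceil$ with $C_1$ large, and put $\eta=\sqrt{\log\lambda/d}$. We define $\Pi$ block by block, isometrically on each $H_B$.

On reaching a block $B$ of level $j$, let $E=(\Pi U_B)^\perp$. Lemma 7 and equation 5 give $n:=\dim E\ge d/2\ge\omega\ge|B|$. For a pin $q$ of level $i$ in an earlier block, put
$$g(q)=1+(j-i)+k,$$
where $k\ge0$ is the least integer with $|z_Bq|\le2^k\mu r_i/4$. By equation 5, at most $g\omega\lambda^g\le n\Lambda^g$ pins have $g(q)=g$.

Apply Lemma 8 to the vectors $\psi_p/(4\sqrt{r_j})$ for $p\in B$. Take $\Gamma_g$ to consist of the projections onto $E$ of $\Pi\psi_q/(4\sqrt{r_i})$ with $g(q)=g$. This defines $\Pi:H_B\to E$ with
$$\Pi H_B\perp\Pi U_B,\qquad|\langle\Pi\psi_p,\Pi\psi_q\rangle|\lesssim\eta\sqrt{g(q)\,r_ir_j}.\tag{6}$$

### C.4 Summing the Errors

Let $\tau_B$ be the component of $\tau$ in $H_B$, and let $\tau_{<B}$ be the sum of its earlier components. Then
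$$\|\Pi\tau\|^2-\|\tau\|^2=2\sum_B\langle\Pi\tau_B,\Pi\tau_{<B}\rangle.$$
By Lemma 6, at most two blocks per level have $\tau_B\ne0$. For such a block of level $j$, both $x$ and $y$ lie within $R+8r_j$ of $z_B$. A pin $q$ of level $i\le j$ with $h_q(x)\ne0$ or $h_q(y)\ne0$ satisfies $|z_Bq|\le R+32r_i$. We split $\tau_{<B}$ by level $i$ and consider two groups of terms.

**Terms with $i\le j-L$ or $R>2^Lr_j$.** Here $\nu:=|i-j_0|+|j-j_0|\ge L$, and $g(q)\lesssim\nu$. Lemma 6(iii) gives $\beta_i(x,y)\le\Lambda\sqrt{r_{j_0}}\,2^{-|i-j_0|/2}$, and likewise for $j$. Each value of $\nu$ arises from $O(\nu)$ pairs $(i,j)$. By equation 6, these terms total at most a constant times
$$\eta\Lambda^2R\sum_{\nu\ge L}\nu^{3/2}2^{-\nu/2}\lesssim\eta\Lambda^2R\,2^{-L/3}\le\eta R/\mu.$$

**Remaining terms.** These are $\langle\Pi\tau_B,\Pi(I-P_{j-L})\tau_{<B}\rangle$ for blocks with $R\le2^Lr_j$. Both $x$ and $y$ then contribute vectors to family (b).

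If $R\le\mu r_j/8$, then $R+32r_j\le\mu r_j/4$. So $\ell(x)=\ell(y)=j-1$, and every level-$j$ vector $\psi_q$ occurring in $\tau_{<B}$ belongs to family (a). Hence $(I-P_{j-L})\tau_{<B}\in U_B$, and the term vanishes.

Otherwise put $\sigma=10R/(\mu r_j)>1$, so that $\sigma(x),\sigma(y)\le\sigma$. Subtract from $(I-P_{j-L})\tau_{<B}$ the difference of the family (b) vectors of $x$ and $y$. By equation 6, this leaves the term unchanged.

What remains is a combination of vectors $\psi_q$ at levels $i$ with $r_j\le r_i\le2r_jF(\sigma)$. Its coefficients have absolute sum at most 2 at each level, and these pins satisfy $g(q)\lesssim1+\log\sigma$. Summing equation 6 over $i$ bounds the term by a constant times
$$\eta\,r_j\sqrt{F(\sigma)(1+\log\sigma)}\lesssim\frac{\eta R}{\mu}\,(1+\log\sigma)^{-3/2}.$$
Since $\sigma$ doubles when $j$ increases by one, the sum over $j$ is $O(\eta R/\mu)$.

The total error is therefore $O(\eta R/\mu)=O(\varepsilon R\sqrt{\omega\log\lambda/d})$. For large $C_1$, this proves equation 3 when $\mu\ge400$.

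### C.5 The Case $\mu<400$

Now $\varepsilon^{-2}\lesssim\omega$, so it suffices to prove equation 3 with $d\lesssim\varepsilon^{-2}\log\lambda$.

**Positions.** A *position* is a pair $(t,i)$ consisting of a point and a level. Define
$$D\big((t,i),(t',i')\big)=\log_2\frac{|tt'|+r_i+r_{i'}}{\min\{r_i,r_{i'}\}}\ \ge1.$$
This satisfies the triangle inequality. Suppose $r_i\le r_{i'}$, and let the two positions have $D$-values $\log_2\alpha$ and $\log_2\alpha'$ with a third position, of level $k$. Then $r_k\le\alpha r_i$, and so $|tt'|+r_i+r_{i'}\le\alpha r_i+(\alpha'-2)r_k\le\alpha\alpha'r_i$.

Choose an orthonormal basis of each $H_B$, and give its vectors the position $(z_B,j)$, where $j$ is the level of $B$. For $0\le i<N$, a *link* of level $i$ is a vector
$$\zeta=P_N(\chi_u-\chi_v)/\sqrt{r_i},\qquad u,v\in X_{i+1},\quad|uv|\le3r_i.$$
It has position $(u,i)$ and norm at most $\sqrt3$. By the covering bound, for $k\ge1$ at most $\Lambda^{O(k)}$ links and basis vectors are within $D$-value $k$ of any position.

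**Truncating the links.** By Lemma 6, a link $\zeta$ of level $i$ has nonzero coefficients on at most $2\Lambda$ basis vectors $e$ of level $j$. These satisfy
$$|\langle\zeta,e\rangle|\lesssim\Lambda2^{-|i-j|/2},\qquad D(\zeta,e)\le|i-j|+4.\tag{7}$$
Obtain $\zeta^\flat$ from $\zeta$ by deleting all coefficients of absolute value at most $\Lambda^{-3}$, and give it the same position. Taking the geometric mean of the two bounds on a deleted coefficient gives
$$\sum_{e\text{ deleted}}|\langle\zeta,e\rangle|\,D(\zeta,e)\lesssim\sum_j\Lambda\cdot\Lambda^{-1}2^{-|i-j|/4}(|i-j|+4)\lesssim1.\tag{8}$$

Call the basis vectors and the vectors $\zeta^\flat$ *atoms*. Each atom involves at most $3\Lambda^6$ basis vectors.

Conversely, each basis vector $e$ occurs in $\Lambda^{O(1)}$ atoms. By equation 7, only $O(\log\Lambda)$ levels of links can retain it. At one level, each point of the tree lies on at most $\Lambda$ of the paths $[u,v]$, and $\langle\zeta,e\rangle^2\le3\int_{[u,v]}e^2$. Hence $\sum_\zeta\langle\zeta,e\rangle^2\le3\Lambda$, and at most $3\Lambda^7$ links of that level retain $e$.

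**Choosing $\Pi$.** Let the vectors $\Pi e$ be independent with law $N(0,I_d/d)$, where $d=\lceil C_2\delta^{-2}\log\Lambda\rceil$ and $0<\delta\le1$. For each pair of atoms $a,a'$, possibly equal, consider the event
$$|\langle\Pi a,\Pi a'\rangle-\langle a,a'\rangle|>\delta D(a,a').$$
By Bernstein's inequality, its probability is at most $2\Lambda^{-cC_2D(a,a')}$. The events sharing a variable with it have total probability at most $\sum_{k\ge1}\Lambda^{O(k)-cC_2k}$, which is below $1/4$ for large $C_2$. The local lemma gives a map $\Pi$ avoiding all these events.

**Bounding the error.** Let $x_i,y_i\in X_i$ be nearest to $x,y$. Telescope along the sequence $x=x_N,\dots,x_{j_0},y_{j_0},\dots,y_N=y$. This writes $\tau$ as a sum of vectors $\sqrt{r_i}\,\zeta$, with at most three links at each level $i\ge j_0$. Each has $D(\zeta,\xi)\le i-j_0+2$, where $\xi=(x,j_0)$.

By equation 8 and the triangle inequality, we obtain an expansion into atoms
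$$\tau=\sum_ac_aa,\qquad\sum_a|c_a|\,D(a,\xi)\lesssim\sqrt R.$$
Consequently,
$$\big|\,\|\Pi\tau\|^2-\|\tau\|^2\big|\le\delta\sum_{a,a'}|c_a||c_{a'}|\big(D(a,\xi)+D(a',\xi)\big)\lesssim\delta R.$$
Taking $\delta$ to be a small constant times $\varepsilon$ proves equation 3 and completes the proof of Theorem 3. ∎

## D Proof of Theorem 4

Choose a prime $q\in[C_3k/\varepsilon,\,2C_3k/\varepsilon]$ with $C_3$ large, and put $m=\lfloor\sqrt q/2\rfloor$. We split the tree into $O(k)$ layers of small pieces, in the style of Frederickson (1985), and place each piece on the graph of a polynomial. The symbols $Z_i,V_i,P_i$ are defined afresh here.

### D.1 Layers and Pieces

Let $Z_0$ consist of $o$, the classes and the branch points, so that $|Z_0|\le2K$. Given a set $Z_i\ni o$ closed under lowest common ancestors, let $\mathcal T_i$ be the tree joining each of its points to the nearest strict ancestor in $Z_i$. Say $\mathcal T_i$ has $n_i$ edges.

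Process $\mathcal T_i$ from the leaves upward. Mark a vertex when at least $m$ edges below it can be reached without passing through a marked vertex. Let $Z_{i+1}$ consist of $o$, the marked vertices and their lowest common ancestors. There are at most $n_i/m$ marks, so $n_{i+1}\le2n_i/m$. Since $2K\le q^{k+1}$, only $o$ remains after $O(k)$ steps.

Cutting $\mathcal T_i$ at all points of $Z_{i+1}$ leaves at most $2K$ *pieces*, each with at most $m$ edges. A piece meets $Z_{i+1}$ in its top vertex $a$ and, by closure under common ancestors, in at most one other vertex $b$.

Let $P_i$ project onto $V_i=\operatorname{span}\{\chi_v:v\in Z_i\}$. Then $V_i\ominus V_{i+1}$ is an orthogonal sum with one space $H$ for each piece. This space is spanned by the vectors $\xi_v=(I-P_{i+1})\chi_v$, for $v$ a vertex of the piece.

Let $\pi(v)$ be the point of $[a,b]$ nearest to $v$, and put $s_v=|a\,\pi(v)|$ and $l=|ab|$. For $s_v\le s_{v'}$,
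$$\langle\xi_v,\xi_{v'}\rangle=s_v(1-s_{v'}/l)+\operatorname{length}\big([\pi(v),v]\cap[\pi(v'),v']\big)\ \ge0.\tag{9}$$
If there is no $b$, take $\pi(v)=a$ and omit the first term.

### D.2 Embedding One Piece

**Lemma 9.** *For each piece, there is a linear isometry $Q:H\to\mathbb R^q$ with $\|Q\xi_v\|_\infty\lesssim\|\xi_v\|/\sqrt q$ at all its vertices.*

*Proof.* First consider any finite rooted weighted tree. For each $n\in\mathbb Z$, choose a uniform depth in $(2^n,2^{n+1}]$, and give independent random signs to the points at that depth. Let $\theta_n(v)$ be the sign of the ancestor of $v$ at that depth, or 0 if there is none. Put $f(v)=\sum_n2^{n/2}\theta_n(v)$. Then $\mathbb E f(v)f(v')$ is the depth of the lowest common ancestor of $v$ and $v'$, and $|f(v)|\lesssim\sqrt{\operatorname{depth}(v)}$ always.

Applied to the piece with $[a,b]$ contracted, this realizes the second term of equation 9 as a covariance. Applied to a long path, it realizes the first term through the Brownian bridge transform
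$$s\mapsto(1-s/l)\,f\big(sl/(l-s)\big),$$
with value 0 at $s=l$. In both cases each variable is bounded by a constant times its standard deviation. Adding independent copies gives random variables $f_v$ with
$$\mathbb E f_vf_{v'}=\langle\xi_v,\xi_{v'}\rangle,\qquad|f_v|\lesssim\|\xi_v\|.$$

At most $m$ of the $\xi_v$ are nonzero. By Carathéodory's theorem, we may keep both properties while using at most $m^2+1$ outcomes. Give an outcome of probability $p$ a set of $\lceil pq/2\rceil$ coordinates, each with value $f_v\sqrt{p/\lceil pq/2\rceil}$. This uses at most $q/2+m^2+1\le q$ coordinates, each of size $O(\|\xi_v\|/\sqrt q)$. The resulting vectors have the same Gram matrix as the $\xi_v$, so they define $Q$. ∎

### D.3 Assembling the Prototypes

For a class $x$, the vector $P_i\chi_x$ is a convex combination of $\chi_v$ and $\chi_{v'}$, where $vv'$ is an edge of $\mathcal T_i$ nearest to $x$. Thus
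$$\xi^i_x:=(P_i-P_{i+1})\chi_x=(1-t)\xi_v+t\xi_{v'}$$
lies in the space of one piece. By equation 9, $(1-t)\|\xi_v\|+t\|\xi_{v'}\|\le\sqrt2\,\|\xi^i_x\|$. Lemma 9 therefore gives $\|Q\xi^i_x\|_\infty\lesssim\|\xi^i_x\|/\sqrt q$.

Give each layer its own $q^2$ coordinates, indexed by $\mathbb F_q^2$. Assign distinct polynomials of degree at most $k$ to its pieces, which is possible because $2K\le q^{k+1}$. Place the $q$ coordinates of each piece on the graph of its polynomial. This defines a linear map $\Pi$ on $V_0$, and we set $m_x=\Pi\chi_x$.

If $\xi^i_x$ and $\xi^i_y$ belong to the same piece, layer $i$ preserves their distance exactly. Otherwise they are orthogonal, and their images share at most $k$ coordinates. The error in squared distance from that layer is then
$$2|\langle\Pi\xi^i_x,\Pi\xi^i_y\rangle|\lesssim\frac kq\,\|\xi^i_x\|\,\|\xi^i_y\|\le\frac kq\,\|\xi^i_x-\xi^i_y\|^2.$$
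Since $\sum_i\|\xi^i_x-\xi^i_y\|^2=|xy|$, the total error is $O(k|xy|/q)$, which is at most $\varepsilon|xy|$ for large $C_3$. The dimension is $O(kq^2)=O(k^3\varepsilon^{-2})$. ∎
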